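\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

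\begin{document}

\begin{center}
{\Large\textbf{On the Role of Roxin's Condition for Reflected McKean--Vlasov Stochastic Differential Equations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Strict optimal controls for reflected McKean--Vlasov equations on the half-line are known to exist under Lipschitz assumptions and Roxin's convexity condition. We study how far convexity can be weakened when the uncontrolled diffusion coefficient $\sigma$ may vanish. Call a set of time-space points graph-null if every Lipschitz path spends zero time in it. When $\sigma$ is $1/2$-H\"older in time, we prove that convexity is needed only on the zero set of $\sigma$, and may fail on a graph-null part of it. If moreover $\sigma$ does not depend on the law and is nonzero at the boundary at almost every time, convexity can be dropped for all drifts and costs if and only if the zero set is graph-null. Our main construction shows that the time regularity is optimal: for every concave modulus that is not $O(\sqrt h)$, there is a problem with no strict optimal control whose diffusion coefficient has this modulus in time, is smooth in space, and has a graph-null zero set.
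\end{abstract}

\textbf{AMS Subject Classification:} 93E20, 49J45, 60H10, 28A75.

\section{Introduction}

This paper concerns the convexity hypothesis in the existence theory for the controlled reflected McKean--Vlasov equation
\begin{equation}\label{eq:state}
\begin{cases}
X_t=x+\displaystyle\int_0^t b(s,X_s,\Law_{X_s},u_s)\,\dd s+\int_0^t\sigma(s,X_s,\Law_{X_s})\,\dd B_s+K_t,\qquad t\in[0,T],\\[8pt]
X_t\ge0,\qquad \displaystyle\int_0^T X_t\,\dd K_t=0 .
\end{cases}
\end{equation}
Here $\Law_{X_s}$ is the law of $X_s$, the process $K$ is continuous and nondecreasing with $K_0=0$, and the strict control $u$ takes its values in a compact metric space $A$. The quantity to be minimized is
\begin{equation}\label{eq:cost}
J=\E\left[\int_0^T f(s,X_s,\Law_{X_s},u_s)\,\dd s+\int_0^T c(s,X_s,\Law_{X_s})\,\dd K_s+g(X_T,\Law_{X_T})\right].
\end{equation}
\emph{Roxin's condition} at $(t,y,\mu)$ is the convexity of the compact set
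\begin{equation}\label{eq:S}
\mathcal S(t,y,\mu)=\{(b(t,y,\mu,a),f(t,y,\mu,a)):a\in A\}.
\end{equation}

For classical diffusions, the compactification method gives an optimal relaxed control, and a convexity condition of this type turns it into a strict one \cite{EKNJ,HL}. The method extends to McKean--Vlasov dynamics \cite{BMM,Lacker}. Laayoun and Missaoui \cite{LM} carried it out for \eqref{eq:state}--\eqref{eq:cost} without any ellipticity assumption, and Lu and Wang \cite{LW} added Poisson jumps. Both papers obtain a strict optimal control by requiring Roxin's condition at every point.

Two extreme cases are well understood. Without noise, convexity cannot simply be omitted, as the classical example recalled in \cite{LM} shows. With nondegenerate noise and no dependence on the law, Davis \cite{Davis} and Bismut \cite{Bismut} proved existence without convexity. The setting of \cite{LM} contains everything in between, since $\sigma$ may vanish on an arbitrary closed set $Z$ of points $(t,y)$. We know of no earlier result that decides for which degenerate coefficients convexity is needed.

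We answer this question in terms of the time that Lipschitz paths can spend in $Z$. Suppose that $\sigma$ is $1/2$-H\"older in time. Then a strict optimal control exists as soon as every Lipschitz path spends zero time in the set where noise and convexity both fail (Theorem~\ref{th:exist}). For $\sigma=\sigma(t,y)$, and away from the reflecting boundary, this condition cannot be weakened (Theorem~\ref{th:converse}).

One might expect the H\"older assumption to be technical, because on $Z$ the state is moved by its drift alone. Our main example shows that it is essential (Theorem~\ref{th:example}). With any worse concave modulus in time, a diffusion with bounded drift can spend most of its time in a set $Z$ in which no Lipschitz path spends positive time, and strict optimal controls can then fail to exist. The construction rests on a difference between two ways of adding up scales. The velocities that the diffusion needs at different scales are orthogonal and add in $\ell^2$, while the times that a Lipschitz path loses add in $\ell^1$.

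Some of our tools have clear antecedents. The use of extreme points of the set of controlled laws follows Borkar \cite{Borkar}. That a drift equal to $\pm1$ can be made invisible in the law of a Brownian path is due to Prokaj, R\'asonyi and Schachermayer \cite{PRS}, and our passage from relaxed to strict controls is a phenomenon of the same kind. Sets that are negligible along Lipschitz graphs are studied by Alberti, Cs\"ornyei and Preiss \cite{ACP}.

Section~\ref{sec:form} fixes the notation and the assumptions. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The Appendix lists the classical facts that we use.

\section{Formulation of the problem, notations and assumptions}\label{sec:form}

We write $\R^+=[0,\infty)$ and $\mathcal C=\mathcal C([0,T],\R^+)$. The space $\mathcal P_2(\R^+)$ of laws with a finite second moment carries the Wasserstein distance $W_2$, and $\|\mu\|=W_2(\mu,\delta_0)$. The Lebesgue measure of $D\subset\R$ is $|D|$. Filtrations satisfy the usual conditions unless they are called canonical. The letter $C$ denotes constants whose value may change.

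\subsection{Strict control}

\begin{definition}
A strict control is a tuple $\alpha=(\Omega,\mathcal F,\mathbb F,\PP,B,u,X,K)$ in which $B$ is an $m$-dimensional $\mathbb F$-Brownian motion, $u$ is progressively measurable with values in $A$, and $(X,K)$ is a continuous adapted solution of \eqref{eq:state} with $\E\sup_tX_t^2<\infty$. The set of strict controls is $\mathcal U$. A strict optimal control is a minimizer of $J$ over $\mathcal U$.
\end{definition}

The first three assumptions below are those of \cite{LM}.
\begin{description}
\item[(A.1)] The functions $b$ and $\sigma$, with values in $\R$ and $\R^m$, are continuous, and $|b|+|\sigma|\le C(1+y+\|\mu\|)$.
\item[(A.2)] They are Lipschitz in $(y,\mu)$, uniformly in the other variables.
\item[(A.3)] The functions $f,c,g$ are continuous, $|f|+|c|+|g|\le C(1+y^2+\|\mu\|^2)$, and $f$ is Lipschitz in $(y,\mu)$, uniformly in $(t,a)$.
\item[(H)] $|\sigma(t,y,\mu)-\sigma(s,y,\mu)|\le C(1+y+\|\mu\|)\,|t-s|^{1/2}$.
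\end{description}

\subsection{Relaxed control}

Let $\mathcal V$ be the set of measures $q=q_t(\dd a)\,\dd t$ on $[0,T]\times A$, where each $q_t$ is a probability. It is compact for weak convergence. The measures of the form $\delta_{u_t}(\dd a)\,\dd t$ make up a Borel subset $\mathcal V_0$.

\begin{definition}
A relaxed control is defined in the same way, with $u$ replaced by an adapted $\mathcal V$-valued random variable $q$, and with $b$ and $f$ replaced in \eqref{eq:state}--\eqref{eq:cost} by their averages under $q_s$. The set of relaxed controls is $\mathcal R$.
\end{definition}

We identify strict controls with the relaxed controls for which $q\in\mathcal V_0$ almost surely.

\subsection{Graph-null sets}

\begin{definition}
A set $N\subset[0,T]\times\R^+$ is graph-null if $\{t:(t,\gamma(t))\in N\}$ is Lebesgue negligible for every Lipschitz function $\gamma:[0,T]\to\R$.
\end{definition}

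Purely $1$-unrectifiable sets are graph-null, and so are vertical segments. The set where noise and convexity both fail is
\[
\mathcal N=\{(t,y):\text{ for some }\mu,\ \sigma(t,y,\mu)=0\text{ and }\mathcal S(t,y,\mu)\text{ is not convex}\}.
\]
When $\sigma$ does not depend on $\mu$, we put $Z=\{(t,y)\in[0,T]\times\R^+:\sigma(t,y)=0\}$.

\section{The main results}\label{sec:main}

We give an existence theorem first, and then two constructions which show that its hypotheses are sharp.

\begin{theorem}\label{th:exist}
Assume \textbf{(A.1)--(A.3)} and \textbf{(H)}, and suppose that $\mathcal N$ is graph-null. Then for every relaxed control there is a strict control with the same law of $(X,K)$ and the same cost. In particular, a strict optimal control exists.
\end{theorem}

For continuous data, the set where Roxin's condition fails is open. In the next theorem we prescribe this set.

\begin{theorem}\label{th:converse}
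Let $\sigma=\sigma(t,y)$ satisfy \textbf{(A.1)}, \textbf{(A.2)} and \textbf{(H)}. Let $O$ be open in $[0,T]\times\R^+$, and suppose that $Z\cap O\cap\{y>0\}$ is not graph-null. Then there are data $x,A,b,f,c,g$ satisfying \textbf{(A.1)--(A.3)} for which Roxin's condition holds whenever $(t,y)\notin O$, and no strict optimal control exists.
\end{theorem}

Taking for $O$ the whole strip, we obtain a characterization.

\begin{corollary}\label{cor}
Let $\sigma=\sigma(t,y)$ satisfy \textbf{(A.1)}, \textbf{(A.2)} and \textbf{(H)}, with $\sigma(t,0)\ne0$ for almost every $t$. A strict optimal control exists for all data $x,A,b,f,c,g$ satisfying \textbf{(A.1)--(A.3)} if and only if $Z$ is graph-null.
\end{corollary}

\begin{remark}
Theorem~\ref{th:converse} leaves out the boundary because the reflection can absorb a negative drift there. For instance, if $x=0$, $\sigma=c=g=0$, $b=a\in[-1,1]$ and $f=y^2+(a^2-1)^2$, then $u\equiv-1$ is optimal, although the same problem on the whole line has no solution. We do not decide the case where $Z$ fails to be graph-null only because of its boundary part.
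\end{remark}

\begin{example}
Let $\sigma=\sigma(y)$ be Lipschitz with $\sigma(0)\ne0$. By Corollary~\ref{cor}, a single zero of $\sigma$ is enough to produce a problem with no strict optimal control. A zero that moves irregularly is harmless. Indeed, almost every Brownian path $w$ is nowhere approximately differentiable \cite{GH}, so the graph of $e^{w}$ is graph-null. If $\sigma$ is smooth with bounded derivatives and vanishes exactly on this graph, then it degenerates at every time, and yet no convexity is needed.
\end{example}

Our last result shows that \textbf{(H)} cannot be replaced by any weaker concave modulus of continuity, either in Theorem~\ref{th:exist} or in Corollary~\ref{cor}.

\begin{theorem}\label{th:example}
Let $\omega:[0,1]\to\R^+$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and
\[
\limsup_{h\downarrow0}\frac{\omega(h)}{\sqrt h}=\infty .
\]
Take $T=m=1$. There are a bounded function $\sigma(t,y)\ge0$ and a continuous curve $(\nu_t)$ in $\mathcal P_2(\R^+)$ with the following properties.
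\begin{itemize}
\item[i)] The function $\sigma$ is smooth in $y$, with bounded derivatives, and $|\sigma(t,y)-\sigma(s,y)|\le\omega(|t-s|)$.
\item[ii)] Its zero set $Z$ is a compact graph-null subset of $[0,1]\times[\frac12,\frac32]$.
\item[iii)] The problem
\[
\dd X_t=u_t\,\dd t+\sigma(t,X_t)\,\dd B_t+\dd K_t,\quad X_0=1,\quad u_t\in\{-1,1\},\qquad
J=\int_0^1W_2(\Law_{X_t},\nu_t)\,\dd t,
\]
satisfies \textbf{(A.1)--(A.3)} and has no strict optimal control. Every optimal relaxed control satisfies $\E\int_0^1\one_Z(t,X_t)\,\dd t\ge\frac9{10}$.
\end{itemize}
\end{theorem}

The same set $Z$ is the zero set of a coefficient that is smooth in $(t,y)$, to which Theorem~\ref{th:exist} applies. Thus, under the assumptions of \cite{LM} alone, the zero set of $\sigma$ does not determine whether convexity is needed.

\section{Proof of the main results}\label{sec:proofs}

We start with the compactness statement behind \cite[Theorem 3.1]{LM}, and recall its standard proof. Let $\mathcal W$ be the set of laws of $(X,K,B,q)$ under relaxed controls.

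\begin{lemma}\label{lem:compact}
Assume \textbf{(A.1)--(A.3)}. Uniformly over $\mathcal R$, all moments of $\sup_tX_t+K_T$ are bounded, and
\begin{equation}\label{eq:incr}
\E|X_t-X_s|^4+\E|K_t-K_s|^4\le C|t-s|^2 .
\end{equation}
The set $\mathcal W$ is nonempty and compact, and each of the three terms of $J$ is continuous on it. In particular, an optimal relaxed control exists. If $b$ and $\sigma$ do not depend on $\mu$, then $\mathcal W$ is convex.
\end{lemma}

\begin{proof}
By Lemma~\ref{app:sk}, Picard iteration solves \eqref{eq:state} for a constant control. The same lemma, with the Burkholder--Davis--Gundy and Gronwall inequalities, gives the moment bounds and \eqref{eq:incr}. Hence $\mathcal W$ is tight.

On the canonical space put $M_t=X_t-x-K_t-\int_0^t\!\int_Ab\,\dd q$. A law satisfying these moment bounds belongs to $\mathcal W$ if and only if $X_0=x$, $B_0=0$, the pair $(X,K)$ solves the Skorokhod problem for $X-K$, and
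\[
M_t,\qquad B_t,\qquad M_t^2-\int_0^t|\sigma|^2\dd s,\qquad M_tB_t-\int_0^t\sigma\,\dd s,\qquad B_tB_t^*-tI
\]
are martingales. Indeed, $B$ is then a Brownian motion and $M-\int\sigma\,\dd B$ has zero bracket. Along a weakly convergent sequence in $\mathcal W$, the moment bounds give uniform integrability, and convergence of the marginals in $W_2$ uniformly in time. So these conditions pass to the limit, and so do the three terms of $J$. The conditions are linear in the law when $b$ and $\sigma$ do not depend on $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exist}}

Assumption \textbf{(H)} enters through the following lemma.

\begin{lemma}\label{lem:rect}
Let $b$ and $\sigma$ be independent of $\mu$ and satisfy \textbf{(A.1)}, \textbf{(A.2)} and \textbf{(H)}. For a relaxed control, put $D=\{t:\sigma(t,X_t)=0\}$. Almost surely, the restriction of $X$ to $D$ has bounded variation. Consequently, if $N$ is graph-null, then $\{t\in D:(t,X_t)\in N\}$ is almost surely negligible.
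\end{lemma}

\begin{proof}
Write $\sigma_t=\sigma(t,X_t)$ and $M=\int\sigma_t\,\dd B_t$. Let $\eta_t=t-\sup(D\cap[0,t])$ be the time elapsed since the last zero, with $\eta_t=\infty$ before the first one.

\textbf{Step 1: a pathwise bound on $\sigma_t$.} In this step $\Gamma$ is a finite random variable that may change from line to line. The process $M$ is a time-changed Brownian motion, Brownian paths are locally $2/5$-H\"older, and the drift is bounded along each path. Lemma~\ref{app:sk} therefore gives
\begin{equation}\label{eq:path}
|X_t-X_s|\le\Gamma\big(t-s+(\langle M\rangle_t-\langle M\rangle_s)^{2/5}\big),\qquad s\le t .
\end{equation}
In particular $X$ is $2/5$-H\"older. For $s\in D$ and $t\ge s$, assumptions \textbf{(A.2)} and \textbf{(H)} give
\begin{equation}\label{eq:sig}
|\sigma_t|\le\Gamma\big(\sqrt{t-s}+|X_t-X_s|\big).
\end{equation}
Thus $\langle M\rangle_t-\langle M\rangle_s\le\Gamma(t-s)^{9/5}$, and \eqref{eq:path} improves to $|X_t-X_s|\le\Gamma(t-s)^{18/25}$. Using \eqref{eq:sig} again, we get $|\sigma_t|^2\le\Gamma\eta_t$ for all $t$.

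For $n\ge1$, let
\[
M^n=\int\one_{\{|\sigma_t|^2\le n\eta_t<\infty\}}\,\dd M_t .
\]
On $\{\Gamma\le n\}$, the process $M-M^n$ is constant after the first zero. Since $X-M$ has bounded variation, it is enough to bound $\Var_D(M^n)$, the variation of the restriction of $M^n$ to $D$.

\textbf{Step 2: summation over the gaps of $D$.} For $j\ge1$, put $\delta_j=2^{-j}T$ and $M^{n,j}=\int\one_{\{\delta_j<\eta_t\le2\delta_j\}}\dd M^n_t$. The partial sums of $\sum_jM^{n,j}$ converge uniformly to $M^n$, almost surely along a subsequence. Hence $\Var_D(M^n)\le\sum_j\Var_D(M^{n,j})$.

Fix $j$. Let $S_1<\dots<S_{n_j}$ be the times at which $\eta=\delta_j$, and let $S_i'$ be the smallest of $S_i+\delta_j$, $T$ and the first point of $D$ after $S_i$. These are stopping times, taken to be infinite for $i>n_j$. The martingale $M^{n,j}$ moves only on the intervals $(S_i,S_i')$. These do not meet $D$, and on each of them its bracket increases by at most $2n\delta_j^2$. Conditioning at $S_i$, we obtain
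\[
\E\Var_D(M^{n,j})\le\E\sum_{i\le n_j}|M^n_{S_i'}-M^n_{S_i}|\le\sqrt{2n}\,\delta_j\,\E n_j .
\]
Now $n_j$ is at most the number of components of $[0,T]\setminus D$ of length at least $\delta_j$. So $\sum_j\delta_jn_j\le2T$, and $\E\Var_D(M^n)\le2T\sqrt{2n}$.

The last assertion follows from Lemma~\ref{app:bv}, applied to each path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Fix a relaxed control, with law $\hat Q$ and marginals $\mu_t=\Law_{X_t}$. Substitute $\mu_t$ for the measure argument in all the data, and drop it from the notation. By \eqref{eq:incr}, $W_2(\mu_t,\mu_s)\le C|t-s|^{1/2}$, so the frozen data satisfy \textbf{(A.1)--(A.3)} and \textbf{(H)}. Let $\mathcal W$ now refer to the frozen problem, and let $\mathcal W_0$ be the Borel set of those $Q\in\mathcal W$ with $Q(q\in\mathcal V_0)=1$. The map
\[
\Pi(Q)=\Big(Q\circ(X,K)^{-1},\ \E^Q\int_0^T\!\!\int_Af(t,X_t,a)\,q_t(\dd a)\,\dd t\Big)
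\]
is continuous and affine. Thus $\mathcal K=\Pi(\mathcal W)$ is compact, convex and metrizable.

\textbf{Step 1: description of $\mathcal K$.} Work on $\mathcal C\times\mathcal C$, with the filtration generated by $(X,K)$. Let $\Sigma_t$ be the convex hull of $\mathcal S(t,X_t)$, and put $\sigma_t=\sigma(t,X_t)$. We claim that $(P,j)\in\mathcal K$ if and only if the initial and reflection conditions hold under $P$, and there is a predictable process $(\beta_t,\varphi_t)$, lying in $\Sigma_t$ almost everywhere, such that
\begin{equation}\label{eq:char}
M=X-x-K-\int\beta_t\,\dd t\ \text{ is a local martingale},\quad
\langle M\rangle=\int|\sigma_t|^2\dd t,\quad j=\E^P\!\int_0^T\!\varphi_t\,\dd t .
\end{equation}
Given $Q\in\mathcal W$, take for $(\beta,\varphi)$ the conditional expectation of $\int_A(b,f)\,\dd q_t$, under $\dd t\otimes Q$, with respect to the predictable $\sigma$-field of $(X,K)$. It lies in $\Sigma_t$, because this set is predictable, compact and convex.

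Conversely, Carath\'eodory's theorem and Lemma~\ref{app:sel} give a predictable $q$ with $\int_A(b,f)\,\dd q_t=(\beta_t,\varphi_t)$ almost everywhere. On an extension of the space, $M=\int\sigma_t\,\dd B_t$ for a Brownian motion $B$. This proves the claim. If $(\beta_t,\varphi_t)\in\mathcal S(t,X_t)$ almost everywhere, then $q_t$ can be chosen to be a Dirac mass, and $(P,j)\in\Pi(\mathcal W_0)$.

\textbf{Step 2: the extreme points of $\mathcal K$ belong to $\Pi(\mathcal W_0)$.} Let $(P,j)$ be extreme, with $(\beta,\varphi)$ as above. For $\delta>0$ consider the predictable set
\[
U=\{|\sigma_t|\ge\delta,\ (\beta_t,\varphi_t)\in\Sigma_t\setminus\mathcal S(t,X_t)\}.
\]
On $U$, the point $(\beta_t,\varphi_t)$ is not extreme in $\Sigma_t$. By Lemma~\ref{app:sel}, there is a predictable $(\theta,\vartheta)$ of norm at most $1$, which is zero off $U$ and nonzero almost everywhere on $U$, such that $\vartheta\ge0$ and $(\beta,\varphi)\pm(\theta,\vartheta)\in\Sigma$ almost everywhere. Define
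\[
L_t=\int_0^{t\wedge\tau}\frac{\theta_s}{2|\sigma_s|^2}\,\dd M_s,
\]
where the integrand is zero off $U$, and $\tau$ is the minimum of $T$ and the first time that the integral reaches $\pm\frac12$. Put
\[
P^\pm=(1\pm L_T)P,\qquad
(\beta^\pm_t,\varphi_t^\pm)=(\beta_t,\varphi_t)\pm\frac{\one_{\{t\le\tau\}}}{2(1\pm L_t)}\,(\theta_t,\vartheta_t)\in\Sigma_t .
\]
By Girsanov's theorem, $P^\pm$ and $(\beta^\pm,\varphi^\pm)$ satisfy \eqref{eq:char} with
\[
j^\pm=j\pm\E^P\Big[\int_0^TL_t\varphi_t\,\dd t+\frac12\int_0^\tau\vartheta_t\,\dd t\Big].
\]
So $(P,j)$ is the midpoint of the points $(P^\pm,j^\pm)$ of $\mathcal K$, and must equal both. From $P^+=P$ we get $L=0$, hence $\tau=T$ and $\theta=0$. From $j^+=j$ we then get $\vartheta=0$. Therefore $U$ is negligible.

Since $\delta$ is arbitrary, $(\beta_t,\varphi_t)\in\mathcal S(t,X_t)$ almost everywhere on $\{\sigma_t\ne0\}$. On $\{\sigma_t=0\}$, Lemma~\ref{lem:rect} gives $(t,X_t)\notin\mathcal N$ almost everywhere, and there $\Sigma_t=\mathcal S(t,X_t)$. Step 1 now shows that $(P,j)\in\Pi(\mathcal W_0)$.

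\textbf{Step 3: mixing.} By Lemma~\ref{app:choquet}, $\Pi(\hat Q)$ is the barycenter of a probability $\pi$ on the extreme points of $\mathcal K$. By Step 2 and Lemma~\ref{app:sel}, we can choose $Q_\xi\in\mathcal W_0$ measurably, with $\Pi(Q_\xi)=\xi$ for $\pi$-almost every $\xi$. The law $Q^*=\int Q_\xi\,\pi(\dd\xi)$ belongs to the compact convex set $\mathcal W$. It gives full mass to $\{q\in\mathcal V_0\}$, and $\Pi(Q^*)=\Pi(\hat Q)$.

In particular, $X_t$ has law $\mu_t$ under $Q^*$. Hence $Q^*$ defines a strict control of the original McKean--Vlasov problem, with the required law and cost. Applying this to an optimal relaxed control completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:converse}}

From now on $\sigma=\sigma(t,y)$ satisfies \textbf{(A.1)} and \textbf{(A.2)}. A \emph{$\Lambda$-solution} is a solution, on some filtered space, of the reflected equation
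\[
\dd X_t=\beta_t\,\dd t+\sigma(t,X_t)\,\dd B_t+\dd K_t,\qquad X_0=x,
\]
with $\beta$ progressively measurable and $|\beta|\le\Lambda$. These are the relaxed states for $b=\Lambda a$ and $A=[-1,1]$. The next two lemmas do not use \textbf{(H)}, and serve for both constructions. The first one produces a solution that follows a given process inside a closed set.

\begin{lemma}\label{lem:track}
Let $\dd\Xi=v\,\dd t+\varsigma\,\dd B$ and $\dd R=p\,\dd t+\varrho\,\dd B$ be It\^o processes with bounded coefficients, with $\Xi_0=x$ and $R\ge0$. Let $\lambda,\kappa>0$. Suppose that $R_0\le\lambda$, $|p|\le\lambda$, $|v|+\kappa\le\Lambda$, and
\begin{equation}\label{eq:track}
|\sigma(t,y)-\varsigma_t|^2+|\varrho_t|^2\le\lambda\big(R_t+|y-\Xi_t|+|y-\Xi_t|^2\big),\qquad y\ge0 .
\end{equation}
Let $F$ be a closed set such that $R_t=0$ whenever $(t,\Xi_t)\in F$, and put $\zeta=T\wedge\inf\{t:\Xi_t<0\}$. Then some $\Lambda$-solution satisfies
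\[
\E\int_0^T\one_F(t,X_t)\,\dd t\ \ge\ \E\int_0^\zeta\one_F(t,\Xi_t)\,\dd t-\frac{2\lambda(1+2T)e^{\lambda T}}{\kappa}.
\]
\end{lemma}

\begin{proof}
For $\varepsilon>0$, let $(X^\varepsilon,K^\varepsilon)$ be the $\Lambda$-solution driven by $B$ with the Lipschitz feedback drift
\[
v_t-\kappa\,\frac{Y_t}{\sqrt{Y_t^2+\varepsilon^2}},\qquad Y=X^\varepsilon-\Xi .
\]
Put $\Phi=(Y^2+R^2+\varepsilon^2)^{1/2}$. Its Hessian in $(Y,R)$ is at most $I/\Phi$. By \eqref{eq:track}, the second-order term in It\^o's formula is therefore at most $\lambda+\lambda\Phi$. Before $\zeta$, we have $Y\,\dd K^\varepsilon=-\Xi\,\dd K^\varepsilon\le0$. So on $[0,\zeta]$, up to a martingale term,
\[
\dd\Phi\le\Big(-\frac{\kappa Y^2}{\Phi\sqrt{Y^2+\varepsilon^2}}+2\lambda+\lambda\Phi\Big)\dd t .
\]
The fraction is at least $\kappa/2$ when $R=0$ and $|Y|>\varepsilon$. Taking the expectation of $e^{-\lambda\zeta}\Phi_\zeta\ge0$, we find
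\[
\E\int_0^\zeta\one_{\{R_t=0,\ |Y_t|>\varepsilon\}}\,\dd t\le\frac{2e^{\lambda T}}{\kappa}\,(\lambda+\varepsilon+2\lambda T).
\]
Let $F^\delta$ be the closed $\delta$-neighbourhood of $F$. For $\varepsilon\le\delta$, the desired inequality thus holds for $X^\varepsilon$, with $F^\delta$ on the left-hand side and an error $O(\varepsilon)$. By Lemma~\ref{lem:compact}, $X^\varepsilon$ converges in law to a $\Lambda$-solution along a sequence $\varepsilon\to0$. The time spent in $F^\delta$ is an upper semicontinuous function of the path, so the inequality passes to the limit. Finally let $\delta\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $\nu_t$ be the marginals of a $\Lambda$-solution. For the drift $b=\Lambda a$, there are strict controls with values in $\{-1,1\}$ whose states satisfy $\sup_tW_2(\Law_{X^n_t},\nu_t)\to0$.
\end{lemma}

\begin{proof}
Let $X$ be the solution and $\beta$ its drift. On each interval of the grid of mesh $T/n$, take $u^n=-1$ if $\int_0^\cdot(\Lambda u^n-\beta)\,\dd s$ is positive at the left endpoint, and $u^n=1$ otherwise. This integral then stays bounded by $2\Lambda T/n$ in absolute value. Lemma~\ref{app:sk}, Doob's inequality and Gronwall's lemma give $\E\sup_t|X^n_t-X_t|^2\le C/n^2$.
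\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
There are a Lipschitz function $\gamma$ and a compact set $D$ with $|D|>0$ such that $F=\{(t,\gamma(t)):t\in D\}$ is contained in $Z\cap O\cap\{y>0\}$. Replacing $\gamma$ by $\max(\gamma,\min_D\gamma)$, we may assume that $\gamma>0$ everywhere. Put $x=\gamma(0)$ and $R_t=\dist(t,D)$. Comparing $t$ with a nearest point of $D$, we get from \textbf{(A.2)} and \textbf{(H)} that
\begin{equation}\label{eq:near}
|\sigma(t,y)|^2\le C\big(R_t+|y-\gamma(t)|^2\big).
\end{equation}
So Lemma~\ref{lem:track} applies with $\Xi=\gamma$, $\varsigma=\varrho=0$, $\Lambda=\Lip(\gamma)+\kappa$, and $\lambda$ independent of $\kappa$. For large $\kappa$ it gives a $\Lambda$-solution that spends positive expected time in $F$. Let $\nu_t$ be its marginals, and define
\[
A=[-1,1],\qquad b=\Lambda a,\qquad f=W_2(\mu,\nu_t)+\psi(t,y)(1-a^2),\qquad c=g=0,
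\]
where $\psi$ is bounded, Lipschitz, positive on $O$ and zero elsewhere. Assumptions \textbf{(A.1)--(A.3)} hold, and $\mathcal S$ is a segment outside $O$. By Lemma~\ref{lem:zero}, $\inf_{\mathcal U}J=0$.

Suppose that a strict control has zero cost. Its marginals are then $\nu_t$, so the set $H=\{(t,X_t)\in F\}\subset[0,T]\times\Omega$ has positive measure. Moreover $|u|=1$ almost everywhere on $H$. Let $M=\int\sigma(t,X_t)\,\dd B_t$. For a density point $t<T$ of $D$, put
\[
e(h)=\E\Big[\one_{\{X_t=\gamma(t)\}}\sup_{0\le s\le h}|M_{t+s}-M_t|^2\Big].
\]
Doob's inequality, \eqref{eq:near} and Lemma~\ref{app:sk} give
\[
e(h)\le C\int_t^{t+h}R_s\,\dd s+Ch\big(h^2+e(h)\big).
\]
Since $R_s=o(s-t)$, it follows that $e(h)=o(h^2)$. On $H$ we have $X_t>0$, so $K$ is constant just after $t$. By Lebesgue's differentiation theorem,
\[
h^{-1}(X_{t+h}-X_t)\longrightarrow\Lambda u_t\quad\text{in measure on }H,\text{ as }h\downarrow0 .
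\]
On the other hand, translations are continuous in $L^1$. So $(t+h,X_{t+h})\in F$ on all of $H$ except a part whose measure tends to zero, and in that case the quotient is bounded by $\Lip(\gamma)$. Hence $\Lambda\le\Lip(\gamma)$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:example}}

The idea is as follows. At generation $k$, short bursts of noise occur with period $P_k$. We steer the state so that it is near a lattice of mesh $k^{-2/3}P_k$ just before each burst. Just after the burst, it is very likely to be far from that lattice. The steering uses centred velocities of size $k^{-2/3}$, which is affordable since $\sum k^{-4/3}<\infty$. A Lipschitz path cannot leave the lattice so quickly. It has to lose a proportion of order $1/k$ of the time, and $\sum1/k=\infty$.

Fix $k_0\ge64$ so large that
\begin{equation}\label{eq:k0}
\sum_{k\ge k_0}\big(4\cdot2^{-k}+256\,k^{-4/3}+12\,k^{-7/6}\big)\le\frac1{20}.
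\end{equation}
We work with a Brownian motion $B$ and a countable family of independent uniform variables, which are independent of $B$ and $\mathcal F_0$-measurable. To \emph{round} a number $z$ to $\delta\ZZ$ means to replace it by one of its two neighbours in $\delta\ZZ$, using a new uniform variable, in such a way that the mean is $z$.

\medskip
\textbf{Step 1: the induction.} Generation $k$ will produce a number $\tau_k>0$, a finite deterministic family of disjoint intervals called \emph{flights}, and an It\^o process $\Xi^k$ whose drift is bounded by $\frac14$. On each flight, $\Xi^k$ will be affine, with a dyadic rational slope that is known at the left endpoint. We start with $\tau_{k_0-1}=1$, the single flight $[0,1)$, and $\Xi^{k_0-1}\equiv1$.

Let $k\ge k_0$, and let $\theta_k$ be the integer power of $2$ in $(\frac1{2k},\frac1k]$. Given an integer power $P_k$ of $2$, put
\[
h_k=2^{-k}P_k,\qquad w_k=\theta_kP_k,\qquad r_k=k^{-5/6}P_k,\qquad \ell_k=k^{-2/3}P_k .
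\]
Then $2h_k\le w_k\le r_k\le\ell_k\le P_k/16$. Since $\omega$ is nondecreasing, $\omega(h)/\sqrt h$ is also unbounded along the negative powers of $2$. We can therefore choose $P_k$ so that
\begin{equation}\label{eq:Pk}
P_k\le8^{-k}\tau_{k-1}^2,\qquad
a_k:=\sqrt3\,k^{-2/3}2^k\sqrt{h_k}\le\min\big(1,\tfrac14\omega(h_k)\big).
\end{equation}
Cut the flights of generation $k-1$ into \emph{cells} $[s,s+P_k)$ with $s\in P_k\ZZ$. This is possible because we shall always take $\tau_j\le h_j$. Each cell consists of a \emph{burst} $[s,s+h_k)$, an \emph{adjustment} $[s+h_k,s+2h_k)$, and a flight $[s+2h_k,s+P_k)$ of generation $k$.

Let $\varsigma_k(t)$ be a symmetric tent of height $a_k$ on each of these bursts, and zero elsewhere. The integral of $\varsigma_k^2$ over one burst is $a_k^2h_k/3=\ell_k^2$. Define
\[
\Xi^k_t=\Xi^{k-1}_t+\int_0^t\varsigma_k(s)\,\dd B_s+\int_0^t d_k(s)\,\dd s,
\]
where the velocity $d_k$ is zero outside the cells and on the bursts. Elsewhere it is chosen cell by cell, in chronological order.

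Let $v$ be the slope of $\Xi^{k-1}$ on the cell. If $|v|>\frac18$, take $d_k=0$ on the cell. Otherwise we call the cell \emph{steered} and proceed as follows.
\begin{itemize}
\item Round the predicted endpoint $z=\Xi^k_{s+h_k}+v(P_k-h_k)$ to $\ell_k\ZZ$, and write the result as $z+e$.
\item Round $e/(P_k-2h_k)$ to $4^{-k}\ZZ$. Call the result $d$, and take $d_k=d$ on the flight.
\item On the adjustment, take $d_k=\big(e-d(P_k-2h_k)\big)/h_k$. This is at most $2^{-k}$ in absolute value.
\end{itemize}
The integral of $d_k$ over a steered cell is $e$, so
\begin{equation}\label{eq:lattice}
\Xi^k_{s+P_k}\in\ell_k\ZZ .
\end{equation}
Also $|d_k|\le2k^{-2/3}\le\frac18$, so the drift of $\Xi^k$ is again bounded by $\frac14$. Put $e=d=0$ for cells that are not steered. Given $B$ and the uniform variables of earlier generations and earlier cells, both $e$ and $d$ have mean zero.

By \eqref{eq:lattice}, on the flight of a steered cell, $\Xi^k$ is one of a fixed countable family of affine functions. Hence there is a finite set $\mathscr A_k$ of affine functions, with slopes in $[-\frac14,\frac14]$, such that
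\begin{equation}\label{eq:lines}
\PP\big(\text{on the flight of each steered cell, }\Xi^k\text{ agrees with an element of }\mathscr A_k\big)\ge1-2^{-k}.
\end{equation}
Finally choose $0<\tau_k\le h_k$ so small that the set
\[
D_k=\{t\in[0,1]:|\phi(t)-\phi'(t)|\le4\tau_k\text{ for two distinct }\phi,\phi'\in\mathscr A_k\}
\]
has measure at most $2^{-k}$. This completes the induction.

\medskip
\textbf{Step 2: the limit process.} The bursts of all generations are disjoint, so $\varsigma=\sum_k\varsigma_k$ is the supremum of all the tents. Over a time interval of length $\delta$, a tent of generation $k$ varies by at most $\min(a_k,2a_k\delta/h_k)$. By \eqref{eq:Pk} and the concavity of $\omega$, this is at most $\omega(\delta)/2$. Therefore
\begin{equation}\label{eq:mod}
0\le\varsigma\le1,\qquad|\varsigma(t)-\varsigma(s)|\le\tfrac12\omega(|t-s|).
\end{equation}
There are at most $1/P_k$ cells of generation $k$. Apply Doob's inequality to $\int\varsigma_k\,\dd B$ and to the partial sums of the variables $e$, which satisfy $|e|\le\ell_k$. Since $\int d_k\,\dd s$ varies by at most $2\ell_k$ within a cell, we get
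\[
\big(\E\|\Xi^k-\Xi^{k-1}\|_\infty^2\big)^{1/2}\le\frac{4\ell_k}{\sqrt{P_k}}+2\ell_k\le\sqrt{P_k}.
\]
By \eqref{eq:Pk} and Chebyshev's inequality,
\begin{equation}\label{eq:close}
\PP\big(\|\Xi^k-\Xi^{k-1}\|_\infty\le2^{-k}\tau_{k-1}\big)\ge1-2^{-k}.
\end{equation}
Thus $\Xi^k$ converges uniformly, almost surely, to a process $\Xi$. The martingale parts converge to $\int\varsigma\,\dd B$, and the drift parts are $\frac14$-Lipschitz. Hence
\[
\dd\Xi_t=v_t\,\dd t+\varsigma(t)\,\dd B_t,\qquad\Xi_0=1,\qquad|v_t|\le\tfrac14 .
\]
Let $\Omega_0$ be the intersection of all the events in \eqref{eq:lines} and \eqref{eq:close}. The sequence $(\tau_k)$ decreases, so on $\Omega_0$,
\begin{equation}\label{eq:tail}
\|\Xi-\Xi^k\|_\infty\le2^{-k}\tau_k,\qquad k\ge k_0-1 .
\end{equation}
In particular, $\Xi$ stays in $[\frac12,\frac32]$ on $\Omega_0$.

\medskip
\textbf{Step 3: a graph-null set.} Let $E$ be the union of all bursts and adjustments. We have $|E|\le\sum_{k\ge k_0}2\cdot2^{-k}$, and $E$ differs from its interior $E^\circ$ by a countable set. Let $G_k$ be the union, over $s\in P_k\ZZ$, of the open sets
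\[
(s-w_k,s)\times\{y:\dist(y,\ell_k\ZZ)>r_k\}
\quad\text{and}\quad
(s+w_k,s+2w_k)\times\{y:\dist(y,\ell_k\ZZ)<2r_k\}.
\]
Define the closed sets
\[
T_k=\{(t,y):|y-\phi(t)|\le2^{-k}\tau_k\text{ for some }\phi\in\mathscr A_k\}
\]
and the compact set
\[
F=\Big(\big([0,1]\setminus E^\circ\big)\times\big[\tfrac12,\tfrac32\big]\Big)\cap\bigcap_{k\ge k_0}(T_k\setminus G_k).
\]

We claim that $F$ is graph-null. Let $\gamma$ be Lipschitz, and put $D=\{t:(t,\gamma(t))\in F\}$. Since $r_k/w_k\ge k^{1/6}$, there is $k_1\ge k_0$ with $3\Lip(\gamma)w_k<r_k$ for $k\ge k_1$. Fix such a $k$ and $s\in P_k\ZZ$. If $D$ meets $(s-w_k,s)$, then $\gamma$ is within $r_k$ of $\ell_k\ZZ$ at some time of this interval. It is then at distance less than $2r_k$ from $\ell_k\ZZ$ throughout $(s+w_k,s+2w_k)$, so $D$ misses the latter interval.

Consequently, every dyadic interval of length $2P_k$ contains an open dyadic interval of length $w_k$ that $D$ misses. Since $2P_{k+1}$ divides $w_k$, the argument can be repeated at the next generation in what remains. This gives
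\[
|D|\le\prod_{k\ge k_1}\Big(1-\frac{\theta_k}2\Big)\le\prod_{k\ge k_1}\Big(1-\frac1{4k}\Big)=0 .
\]

\medskip
\textbf{Step 4: $\Xi$ spends most of its time in $F$.} Fix $t\in[0,1)\setminus E$. It belongs to a flight of every generation. The slopes of $\Xi^k$ at $t$ are $\sum_{k_0\le j\le k}d_j(t)$. They form a martingale in $k$, with increments bounded by $2k^{-2/3}$. By the maximal inequality,
\begin{equation}\label{eq:steer}
\PP(\text{some cell containing }t\text{ is not steered})\le256\sum_{k\ge k_0}k^{-4/3}.
\end{equation}
Suppose that $\Omega_0$ occurs and that all cells containing $t$ are steered. Then $(t,\Xi_t)\in T_k$ for every $k$, by \eqref{eq:lines} and \eqref{eq:tail}. It remains to consider the two parts of $G_k$.

If $t\in(s-w_k,s)$ with $s\in P_k\ZZ$, then \eqref{eq:lattice} and \eqref{eq:tail} give
\[
\dist(\Xi_t,\ell_k\ZZ)\le\tfrac14w_k+2^{-k}\tau_k\le r_k,
\]
so $(t,\Xi_t)\notin G_k$.

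If $t\in(s+w_k,s+2w_k)$, then $|\Xi_t-\Xi^k_{s+h_k}|\le\frac12w_k+2^{-k}\tau_k\le r_k$. So $(t,\Xi_t)\in G_k$ requires
\[
\dist(\Xi^k_{s+h_k},\ell_k\ZZ)<3r_k .
\]
Given $\mathcal F_s$, the variable $\Xi^k_{s+h_k}$ is Gaussian with variance $\ell_k^2$. A Gaussian variable of variance one, reduced modulo $1$, has density at most $2$. The last event therefore has probability at most $12r_k/\ell_k=12k^{-1/6}$. The times $t$ of this second kind have total measure at most $1/k$.

Adding these contributions to $|E|$, $\PP(\Omega_0^c)$ and \eqref{eq:steer}, and using \eqref{eq:k0}, we obtain
\begin{equation}\label{eq:most}
\E\Big[\one_{\Omega_0}\int_0^1\one_F(t,\Xi_t)\,\dd t\Big]\ge\frac{19}{20}.
\end{equation}

\medskip
\textbf{Step 5: the coefficient $\sigma$ and the curve $\nu$.} Since $F$ is compact, there is a smooth function $\chi:\R^2\to[0,1]$, constant outside a ball, whose zero set is $F$. After multiplying it by a constant, we may assume that its partial derivatives of orders one and two are bounded by $1$. Since $\chi\ge0$, Taylor's formula gives $(\partial_y\chi)^2\le2\chi$. For $0<\varepsilon\le\min(1,\omega(1)/2)$, put
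\[
\sigma(t,y)=\varsigma(t)+\varepsilon\chi(t,y).
\]
Property i) follows from \eqref{eq:mod} and the inequality $\omega(1)\delta\le\omega(\delta)$ for $\delta\in[0,1]$. Since $\varsigma$ vanishes outside $E^\circ$, we have $Z=F$, which proves ii).

The process $R_t=\varepsilon\chi(t,\Xi_t)$ has a drift bounded by $2\varepsilon$, and its diffusion coefficient satisfies $\varrho_t^2\le2\varepsilon R_t$. Moreover,
\[
|\sigma(t,y)-\varsigma(t)|^2\le\varepsilon^2\chi(t,y)\le\varepsilon(R_t+|y-\Xi_t|).
\]
So Lemma~\ref{lem:track} applies with $\lambda=3\varepsilon$, $\kappa=\frac12$ and $\Lambda=1$, and we have $\zeta=1$ on $\Omega_0$. Fix $\varepsilon$ so small that the error term in that lemma is at most $\frac1{20}$. By \eqref{eq:most}, there is a $1$-solution whose marginals $\nu_t$ satisfy
\begin{equation}\label{eq:nu}
\int_0^1\nu_t\{y:(t,y)\in F\}\,\dd t\ge\frac9{10}.
\end{equation}
With this curve $\nu$, the problem in iii) satisfies \textbf{(A.1)--(A.3)}. Every drift in $[-1,1]$ is an average of $-1$ and $1$, so the relaxed value is $0$. Every optimal relaxed control thus has marginals $\nu_t$, and \eqref{eq:nu} gives the last assertion of iii). By Lemma~\ref{lem:zero}, we also have $\inf_{\mathcal U}J=0$.

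\medskip
\textbf{Step 6: no strict control has zero cost.} Suppose that a strict control has marginals $\nu_t$. We now use $B$, $\Omega$ and $\E$ for its own probability space. By \eqref{eq:nu}, the set $H=\{(t,X_t)\in F\}\subset[0,1]\times\Omega$ has measure at least $\frac9{10}$. We first show that
\begin{equation}\label{eq:quot}
\tau_k^{-1}(X_{t+\tau_k}-X_t)\longrightarrow u_t\quad\text{in measure on }H .
\end{equation}
The averages of the drift converge to $u_t$ almost everywhere. The reflection does not contribute, because $X_t\ge\frac12$ on $H$. Since $\chi$ and its gradient vanish on $F$, Taylor's formula and \eqref{eq:incr} give
\[
\E\Big[\one_F(t,X_t)\Big(\int_t^{t+\tau_k}\chi(s,X_s)\,\dd B_s\Big)^2\Big]
\le C\int_t^{t+\tau_k}\big((s-t)^4+\E|X_s-X_t|^4\big)\dd s\le C\tau_k^3 .
\]
For all $t\notin E$ outside a set of measure at most $\tau_k/P_k\le2^{-k}$, the interval $[t,t+\tau_k]$ lies in a flight of generation $k$. For such $t$, \eqref{eq:Pk} gives
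\[
\E\Big(\int_t^{t+\tau_k}\varsigma(s)\,\dd B_s\Big)^2\le\sum_{j>k}\frac{\ell_j^2}{P_j}\le\sum_{j>k}P_j\le8^{-k}\tau_k^2 .
\]
Both bounds are $o(\tau_k^2)$, which proves \eqref{eq:quot}.

Now let $H_k$ be the part of $H$ on which $t\notin D_k$, $t+\tau_k\le1$ and $(t+\tau_k,X_{t+\tau_k})\in F$. Its measure is at least $\frac8{10}-\tau_k-2^{-k}\ge\frac12$. Since $F\subset T_k$, at each point of $H_k$ there are $\phi,\phi'\in\mathscr A_k$ with
\[
|X_t-\phi(t)|\le2^{-k}\tau_k,\qquad|X_{t+\tau_k}-\phi'(t+\tau_k)|\le2^{-k}\tau_k .
\]
The slopes of these functions are at most $\frac14$ in absolute value. If $\phi=\phi'$, it follows that $|X_{t+\tau_k}-X_t|\le\frac12\tau_k$. If $\phi\ne\phi'$, then $t\notin D_k$ gives $|X_{t+\tau_k}-X_t|\ge3\tau_k$. Since $|u_t|=1$, in both cases
\[
\big|\tau_k^{-1}(X_{t+\tau_k}-X_t)-u_t\big|\ge\tfrac12\quad\text{on }H_k .
\]
This contradicts \eqref{eq:quot} and completes the proof of Theorem~\ref{th:example}.\qed

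\section*{Appendix}

\begin{applemma}[Skorokhod map, {\cite[Lemma 3.6.14]{KS}}]\label{app:sk}
Let $z$ be continuous with $z_0\ge0$. There is a unique continuous nondecreasing $k$ with $k_0=0$ such that $y=z+k\ge0$ and $\int y\,\dd k=0$, namely $k_t=\sup_{s\le t}z_s^-$. Consequently $z\mapsto(y,k)$ is Lipschitz for the uniform norm, and both $|y_t-y_s|$ and $k_t-k_s$ are at most $2\sup_{s\le r\le t}|z_r-z_s|$.
\end{applemma}

\begin{applemma}\label{app:bv}
If $y$ has bounded variation on a closed set $D\subset[0,T]$, there are Lipschitz functions $\gamma_1,\gamma_2,\dots$ on $[0,T]$ such that $y(t)\in\{\gamma_i(t):i\ge1\}$ for almost every $t\in D$.
\end{applemma}

Indeed, $y$ extends to a function of bounded variation on $[0,T]$, which is differentiable almost everywhere. The set where it is differentiable is a countable union of sets on which it is Lipschitz \cite[3.1.8]{Federer}, and each of these restrictions has a Lipschitz extension.

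\begin{applemma}[Measurable selection, {\cite[Chapter III]{CV}}]\label{app:sel}
Let $(S,\mathcal G,\pi)$ be a finite measure space and $Y$ a Polish space. If $G\in\mathcal G\otimes\mathcal B(Y)$ has nonempty sections $G_s$, there is a $\mathcal G$-measurable map $\phi:S\to Y$ with $\phi(s)\in G_s$ for $\pi$-almost every $s$.
\end{applemma}

\begin{applemma}[Choquet's theorem, {\cite[Section 3]{Phelps}}]\label{app:choquet}
Every point of a metrizable compact convex subset of a locally convex space is the barycenter of a probability measure carried by the extreme points.
\end{applemma}

\end{document}
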